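# A Short Proof of the Sampling Theorem for Gram Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Achlioptas, McSherry and Schölkopf showed that the entries of a Gram matrix can be sampled or quantized at random with little effect on the subspaces found by Kernel PCA. We give a short, self-contained proof of this guarantee, including the Füredi–Komlós bound $4\sigma\sqrt m$ on the error matrix and its exponential tail, which they quote without proof. The moments of the error matrix are dominated by those of one explicit nonnegative matrix, whose norm we bound by a single application of the Cauchy–Schwarz inequality.

## 1 Introduction

Given $m$ training points, a kernel method works with the $m\times m$ Gram matrix $K$ of their kernel values. This matrix is usually dense, and so it is expensive to build, store and diagonalize. Achlioptas, McSherry and Schölkopf [1] proposed replacing it by a random matrix $\widehat K$ that has expectation $K$ and is either sparse or two-valued.

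We take their main theorem to be the guarantee that $\widehat K$ and $K$ have nearly the same principal subspaces. It consists of Theorem 1 of [1], which bounds $\|\widehat K-K\|$, and Theorem 2, which turns that bound into a statement about subspaces. (Their Theorems 3 and 4 are derived from Theorem 2. Their Theorems 5 and 6 concern two separate techniques. We do not revisit these four.) The second step is a few lines of linear algebra due to Davis and Kahan [5]. The difficulty lies in the first, for which [1] cites Füredi and Komlós [7].

For entries of variance $\sigma^2$ and magnitude $L$, the goal is the bound $4\sigma\sqrt m$. A plain net argument gives only $O(L\sqrt m)$, and the matrix Bernstein inequality [14] loses a factor of $\sqrt{\log m}$. The classical proof encodes and counts closed walks [7, 15], and then gets the tail from Talagrand's inequality [2]. Bandeira and van Handel [4] replace the count by a comparison with a Gaussian matrix, which they bound using Slepian's lemma and Gaussian concentration. Their comparison is for symmetrically distributed entries. Latała, van Handel and Youssef [10, Theorem 4.8] give a version for all bounded centered entries.

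The closest work studies the moments of a random matrix through its action on low-degree polynomials in the entries. Heidary [8] does this for sparse embeddings. Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [3] obtain in this way a short proof of a sharp bound for Gaussian matrices, and refer to universality theorems for other distributions. Meller [11], extending an argument of Fang [6] for random signs, treats independent entries using orthogonal polynomials, a hypercontractive estimate and a net. His constants depend on the growth of the moments of the entries, and deteriorate as the sampling gets sparser.

From these papers comes the idea of bounding moments by the norm of a deterministic operator. Ours is a close relative of those in [6, 11], whose coordinates also record a vertex and some edges. We simplify the approach in two places. First, one explicit matrix with entries $0$, $\sigma$ and $L$ serves for all admissible distributions, so no polynomial basis, symmetrization or Gaussian model is needed. Second, its whole norm is bounded in one step, using only the fact that the degrees of a graph with $p$ edges sum to at most $2p$. The resulting estimate holds for moments of every order, so Markov's inequality gives the exponential tail. Up to constants the estimate is known [4, 10]; our contribution is the proof.

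## 2 Kernel PCA

For a kernel $k$ and training points $x_1,\dots,x_m$, let $K_{ij}=k(x_i,x_j)$. Kernel PCA [12] builds its features from the eigenvectors of $K$ whose eigenvalues reach a threshold $t$.

As in [1], let the columns of $F(t)$ be an orthonormal basis of the span of these eigenvectors, and let those of $F_\perp(t)$ be an orthonormal basis of its orthogonal complement. Define $\widehat F(t)$ and $\widehat F_\perp(t)$ from $\widehat K$ in the same way, and put $E_K=\widehat K-K$. Both $K$ and $\widehat K$ are real and symmetric, and neither needs to be positive semidefinite.

Throughout, $\|\cdot\|$ is the spectral norm, logarithms are natural, $m\ge2$, and $\sigma,L>0$.

## 3 Sampling Gram Matrices

Let $b=\max_{i,j}|K_{ij}|$. The two schemes of [1] draw $\widehat K_{ij}=\widehat K_{ji}$ independently for $i\le j$.

- *Sparsification* takes the value $sK_{ij}$ with probability $1/s$, and $0$ otherwise.
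- *Quantization* takes the values $\pm b$ with probabilities $1/2\pm K_{ij}/(2b)$.

In both cases the entries of $E_K$ have mean zero, variance at most $\sigma^2$ and magnitude at most $L$. We may take $(\sigma,L)=(b\sqrt s,\,bs)$ for sparsification and $(\sigma,L)=(b,\,2b)$ for quantization. The following theorem, proved in Section 4, therefore applies to $X=E_K$.

**Theorem 1** *Let $X$ be a symmetric $m\times m$ matrix whose entries on and above the diagonal are independent, with mean $0$, variance at most $\sigma^2$ and magnitude at most $L$. Then*

$$
\Pr\left[\|X\|>4\sigma\sqrt m\right]\;\le\; m\,(5/8)^{\lfloor \sigma^2m/(2L^2)\rfloor}. \tag{1}
$$

*If $L\le\sigma\sqrt m/\log^3m$, then*

$$
\Pr\left[\|X\|>4\sigma\sqrt m\right]\;\le\;2\exp\left(-\frac{\sigma^2m}{8L^2}\right). \tag{2}
$$

Inequality (2) is Theorem 1 of [1], with the same hypothesis and constants, except that a missing normalization has been restored. The failure probability is printed there as $2\exp(-\sigma^2m/8)$, which is (2) in units where $L=1$.

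Without such a normalization the printed bound is false. To see this, sparsify the all-ones matrix with $s=\sigma^2=100$. The hypotheses hold for large $m$. With probability $100^{-m}$ the whole first row is kept, and then $\|E_K\|\ge99\sqrt m>4\sigma\sqrt m$. But $100^{-m}>2\exp(-100m/8)$.

Inequality (1) places no restriction on $L$. For sparsification it allows $s$ of order $m/\log m$, whereas the hypothesis of (2) reads $s\le m/\log^6m$.

We can now state the guarantee for Kernel PCA.

**Theorem 2 (Achlioptas, McSherry and Schölkopf [1])** *For every $t$ and every $\gamma>0$,*

$$
\|\widehat F^T(t)\,F_\perp(t-\gamma)\|\le\frac{\|E_K\|}{\gamma}
\qquad\text{and}\qquad
\|F^T(t+\gamma)\,\widehat F_\perp(t)\|\le\frac{\|E_K\|}{\gamma}.
$$

*Hence, if $E_K$ is as in Theorem 1, then except with the probability given there, both quantities are at most $4\sigma\sqrt m/\gamma$ for all $t$ and $\gamma$ simultaneously.*

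Thus, when $\gamma\gg\sigma\sqrt m$, the subspace computed from $\widehat K$ nearly contains the eigenvectors of $K$ with eigenvalues above $t+\gamma$, and is nearly orthogonal to those with eigenvalues below $t-\gamma$.

*Proof:* This is a standard form of the argument of Davis and Kahan [5]. Let $A=\widehat F(t)$, $B=F_\perp(t-\gamma)$ and $Z=A^TB$. We may assume that $A$ and $B$ each have at least one column. Their column spaces are invariant under $\widehat K$ and $K$ respectively, so $\widehat KA=A\widehat D$ and $KB=BD$. Here $\widehat D$ is symmetric with eigenvalues at least $t$, and $D$ is symmetric with eigenvalues at most $t-\gamma$. It follows that $A^TE_KB=\widehat DZ-ZD$.

Take unit singular vectors $u,w$ with $Zw=\|Z\|u$ and $Z^Tu=\|Z\|w$. Then

$$
\|E_K\|\;\ge\;u^T(\widehat DZ-ZD)w\;=\;\|Z\|\,(u^T\widehat Du-w^TDw)\;\ge\;\gamma\|Z\|.
$$

For the second inequality, exchange $K$ with $\widehat K$ and replace $t$ by $t+\gamma$. $\square$

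## 4 Bounding the Error Matrix

It remains to prove Theorem 1. As usual, we expand a trace as a sum over closed walks, and distinguish steps that open an edge from steps that close one (compare [7, 13]). Instead of counting the walks, we record only the current vertex and the set of edges that are still open. The weight of a step depends only on this record before and after the step, so a matrix power performs the summation.

**Theorem 3** *Let $X$ be as in Theorem 1, with no restriction on $L$. For every integer $p\ge1$,*

$$
\mathbf E\operatorname{tr}X^{2p}\;\le\;m\left[\,5(\sigma^2m+2pL^2)\,\right]^p.
$$

*Proof:* We may assume $\sigma\le L$, since every variance is at most $L^2$ and lowering $\sigma$ only strengthens the claim.

An *edge* is an unordered pair $ij$ of indices in $\{1,\dots,m\}$, with $i=j$ allowed. A *state* is a pair $(i,S)$, where $i$ is an index and $S$ is a set of at most $p$ edges. Define a symmetric matrix $M$, indexed by states, by setting

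$$
M_{(i,S),(j,S-ij)}=M_{(j,S-ij),(i,S)}=\sigma,\qquad M_{(i,S),(j,S)}=L\qquad\text{whenever } ij\in S,
$$

with all other entries $0$. We show that $\mathbf E\operatorname{tr}X^{2p}\le m\|M\|^{2p}$ and that $\|M\|^2\le5(\sigma^2m+2pL^2)$.

*Step 1: from $X$ to $M$.* We have

$$
\mathbf E\operatorname{tr}X^{2p}=\sum\mathbf E\left[X_{i_0i_1}X_{i_1i_2}\cdots X_{i_{2p-1}i_{2p}}\right],
$$

where the sum is over closed walks $i_0,i_1,\dots,i_{2p}=i_0$. By independence, each expectation factors over the distinct edges of the walk. It vanishes if some edge is used exactly once. So consider a walk that uses each of its edges at least twice. It has at most $p$ distinct edges.

Let $S_n$ be the set of edges used both during the first $n$ steps and after them. The states $(i_n,S_n)$ lead from $(i_0,\emptyset)$ back to $(i_0,\emptyset)$. The first use of an edge adds it to the set and the last use removes it, and for each of these steps the entry of $M$ is $\sigma$. At any other use the edge stays in the set, and the entry is $L$. An edge $ij$ used $a\ge2$ times thus contributes $\sigma^2L^{a-2}\ge|\mathbf E X_{ij}^a|$ to the product of the entries of $M$ along the sequence.

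Different walks give different sequences of states, and $M$ has no negative entries. Therefore

$$
\mathbf E\operatorname{tr}X^{2p}\;\le\;\sum_{i=1}^m\left(M^{2p}\right)_{(i,\emptyset),(i,\emptyset)}\;\le\;m\|M\|^{2p}.
$$

*Step 2: the norm of $M$.* Let $d_S(i)$ be the number of $j$ with $ij\in S$, so that $\sum_i d_S(i)\le2|S|\le2p$. Let $z$ be a unit vector indexed by states. The sums below run over ordered triples $(S,i,j)$ with $|S|\le p$ and $ij\in S$, so $d_S(i)\ge1$ in every term. By the definition of $M$,

$$
z^TMz=\sum\Big[(2z_{i,S})(\sigma z_{j,S-ij})+(z_{i,S})(Lz_{j,S})\Big]. \tag{3}
$$

The Cauchy–Schwarz inequality with weights $d_S(i)$ gives

$$
(z^TMz)^2\;\le\;\left(\sum\frac{5z_{i,S}^2}{d_S(i)}\right)\left(\sum d_S(i)\Big[\sigma^2z_{j,S-ij}^2+L^2z_{j,S}^2\Big]\right). \tag{4}
$$

The first factor is at most $5$, because each state $(i,S)$ occurs for exactly $d_S(i)$ values of $j$.

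In the second factor, fix a state $(j,T)$ and collect the coefficient of $z_{j,T}^2$. Each index $i$ contributes at most once:

- if $ij\notin T$, it can contribute only through $S=T+ij$, which gives $\sigma^2(d_T(i)+1)$;
- if $ij\in T$, it contributes only through $S=T$, which gives $L^2d_T(i)$.

Both amounts are at most $\sigma^2+L^2d_T(i)$. Summing over $i$, the coefficient is at most $\sigma^2m+2pL^2$, and hence so is the second factor. Since $M$ is symmetric, (4) yields $\|M\|^2\le5(\sigma^2m+2pL^2)$. $\square$

Step 2 is a form of the classical Schur test. Weighting by degrees plays a similar role in the work of Hsieh, Kothari and Mohanty [9] on Kikuchi matrices.

*Proof of Theorem 1:* Put $r=\sigma^2m/L^2$ and $p=\lfloor r/2\rfloor$, so that $2pL^2\le\sigma^2m$. If $p=0$, then (1) is trivial. Otherwise, since $\|X\|^{2p}\le\operatorname{tr}X^{2p}$, Markov's inequality and Theorem 3 give

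$$
\Pr\left[\|X\|>4\sigma\sqrt m\right]\;\le\;\frac{m\,(10\sigma^2m)^p}{(16\sigma^2m)^p}\;=\;m\,(5/8)^p,
$$

which is (1).

The hypothesis of (2) says that $r\ge\log^6m$. If $m\ge5$, then $\log^5m>10$, so $m\le e^{r/10}$. Since $p>r/2-1$ and $\log(8/5)>0.45$,

$$
m\,(5/8)^p\;\le\;\tfrac85\exp(0.1\,r-0.225\,r)\;<\;2e^{-r/8}.
$$

If $m\le4$, then either $r<1$ and the right side of (2) exceeds $1$, or $r\ge1$ and $\|X\|\le mL\le4\sigma\sqrt m$ always. $\square$

This completes the proof of the main theorem. The same argument also gives the sharp leading constant $2$ of [7]. For $0<\delta\le1$, write the last product in (3) as $(\sqrt\delta\,z_{i,S})(Lz_{j,S}/\sqrt\delta)$. The two factors in (4) are then at most $4+\delta$ and $\sigma^2m+2pL^2/\delta$, so their product can replace the bracket in Theorem 3. When $8pL^2\le\sigma^2m$, the choice $\delta=2L\sqrt{2p}/(\sigma\sqrt m)$ gives

$$
\mathbf E\operatorname{tr}X^{2p}\;\le\;m\left(2\sigma\sqrt m+L\sqrt{2p}\right)^{2p}.
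$$

If $L\sqrt{\log m}=o(\sigma\sqrt m)$, we can choose $p$ with $\log m=o(p)$ and $pL^2=o(\sigma^2m)$. Markov's inequality then shows that $\|X\|\le(2+o(1))\sigma\sqrt m$ with probability $1-o(1)$.

## 5 Conclusion

We have proved the sampling guarantee of [1] together with the random matrix bound on which it rests. Beyond basic linear algebra, the proof of that bound uses the expansion of a trace, the sum of the degrees of a graph, and one application each of the Cauchy–Schwarz and Markov inequalities.

The distribution of the entries enters only through their means and the bounds $|\mathbf E X_{ij}^a|\le\sigma^2L^{a-2}$. The proof therefore covers sparsification, quantization, their combination, and any other randomized kernel in the sense of [1] whose evaluations are independent, unbiased and bounded.

## References

[1] D. Achlioptas, F. McSherry, and B. Schölkopf, *Sampling techniques for kernel methods*, Advances in Neural Information Processing Systems 14, MIT Press, 2002.

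[2] N. Alon, M. Krivelevich, and V. H. Vu, *On the concentration of eigenvalues of random symmetric matrices*, Israel Journal of Mathematics **131** (2002), 259–267.

[3] A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, and R. Wang, *Matrix concentration and equivalent operators on Fock spaces*, arXiv:2610.01982, 2026.

[4] A. S. Bandeira and R. van Handel, *Sharp nonasymptotic bounds on the norm of random matrices with independent entries*, Annals of Probability **44** (2016), no. 4, 2479–2506.

[5] C. Davis and W. M. Kahan, *The rotation of eigenvectors by a perturbation. III*, SIAM Journal on Numerical Analysis **7** (1970), 1–46.

[6] Y. Fang, *Dimension-free spectral norm bound for weighted Rademacher matrices*, preprint, Hexagon 2611.01405v1, 2026. Cited as described in [11].

[7] Z. Füredi and J. Komlós, *The eigenvalues of random symmetric matrices*, Combinatorica **1** (1981), no. 3, 233–241.

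[8] D. Heidary, *SparseStack is an optimal oblivious subspace embedding*, arXiv:2609.02978, 2026.

[9] J.-T. Hsieh, P. K. Kothari, and S. Mohanty, *A simple and sharper proof of the hypergraph Moore bound*, Proc. of the ACM-SIAM Symposium on Discrete Algorithms, 2023.

[10] R. Latała, R. van Handel, and P. Youssef, *The dimension-free structure of nonhomogeneous random matrices*, Inventiones Mathematicae **214** (2018), 1031–1080.

[11] R. Meller, *Two-sided estimates for the spectral norm of matrices with independent entries*, arXiv:2612.28522, 2026.

[12] B. Schölkopf, A. J. Smola, and K.-R. Müller, *Nonlinear component analysis as a kernel eigenvalue problem*, Neural Computation **10** (1998), 1299–1319.

[13] Ya. Sinai and A. Soshnikov, *Central limit theorem for traces of large random symmetric matrices with independent matrix elements*, Boletim da Sociedade Brasileira de Matemática **29** (1998), 1–24.

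[14] J. A. Tropp, *An introduction to matrix concentration inequalities*, Foundations and Trends in Machine Learning **8** (2015), 1–230.

[15] V. H. Vu, *Spectral norm of random matrices*, Combinatorica **27** (2007), no. 6, 721–736.
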